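# Side Constraints and Approximation Thresholds in Continuous Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial auction with partially acceptable bids can be cleared by linear programming. Sandholm and Suri showed that a limit on the number of winners, or XOR-constraints, make clearing $\mathcal{NP}$-complete. We determine how well revenue can be approximated, for auctions with free disposal in which exclusions are written as OR/XOR formulas of constant depth. Suppose that bids contain at most $s$ items, that $s$ is large, and that $\mathcal P\ne\mathcal{NP}$. Under a winner limit alone, or XOR bids alone, the best polytime ratio is $(1+o(1))\ln s/\ln\ln s$, and we locate it up to an additive constant. Under a winner limit together with OR-of-XORs bids, it is $(1+o(1))\ln s/\ln\ln\ln s$. Each further level of exclusion adds one logarithm to the denominator. The same first-order thresholds hold with the number of items in place of $s$. The algorithm is deterministic and also handles budgets.

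## 1 Introduction

Partial acceptance of bids removes the computational difficulty of a combinatorial auction, but side constraints can bring it back. The central result of Sandholm and Suri [20, Theorems 4.3 and 4.4] is that continuous winner determination is $\mathcal{NP}$-complete if at most $k$ bidders may win, or if bids may exclude each other. This leaves open how much revenue a polytime algorithm must lose.

Two cases are understood. For bids on single items under a winner limit, the greedy algorithm has ratio $e/(e-1)$ [6]. This is optimal by Feige's theorem [9] and the reduction in [20]. For XOR-constraints along an arbitrary graph, the reduction in [20] transfers the inapproximability of independent set. We know of no matching bounds for bids on bundles under a winner limit, or for exclusions written in the standard bidding languages [15; 19].

In this paper we give such bounds for auctions with free disposal. Let $s$ bound the number of items in a bid. Unless $\mathcal P=\mathcal{NP}$, the best polytime ratios are as follows, up to a factor $1+o(1)$ as $s\to\infty$. Here $\ln^{(r)}$ is the $r$-fold iterated logarithm.

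| Bids | Winner limit | Best ratio |
|---|---|---|
| OR, or one bid per bidder | yes | $\ln s/\ln\ln s$ |
| XOR or XOR-of-ORs | yes or no | $\ln s/\ln\ln s$ |
| OR-of-XORs | no | $\ln s/\ln\ln s$ |
| OR-of-XORs | yes | $\ln s/\ln\ln\ln s$ |
| any fixed depth $h\ge1$ (Definition 3) | yes or no | $\ln s/\ln^{(h+1)}s$ |

The table also holds with the number of items $m$ in place of $s$. In the first three rows we determine the ratio, as a function of $s$, up to an additive constant. We prove no new lower bound for small $s$.

The closest earlier work is on congestion: one chooses sets so as to minimize the largest number that share an element. Randomized rounding gives ratio $O(\log m/\log\log m)$ [16; 8]. For choosing a prescribed number of sets, Bhattacharya et al. [4] proved hardness of the same order, under an assumption stronger than $\mathcal P\neq\mathcal{NP}$. For choosing one set from each group, Kasperski et al. [11] proved hardness $\log^{1-\epsilon}m$ unless $\mathcal{NP}$ has quasi-polynomial algorithms. See also [18] on vector scheduling. These statements do not bound revenue, because an auctioneer facing one congested item can drop the bids on it. Our lower bounds must hold against every way of dropping and scaling bids.

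Several of our tools are borrowed. The relaxation is a disjunctive formulation [3]. Subtree constraints and a moment recursion on a tree were used for robust paths by Li, Xu and Zhang [13]. We derandomize by pipage rounding [1] with a pessimistic estimator, as in [10]. The reductions use Feige's partition systems [9], Trevisan's choice of parameters for bounded sets [21], and list-agreement soundness as in Moshkovitz [14]. What we add is an analysis of fractional revenue and a nested partition system whose size matches the moment recursion at every fixed depth.

We first define the markets and give the algorithm. We then prove the lower bound for every depth, and finally sharpen it for depth one.

## 2 Continuous Auctions with Side Constraints

In this section we define the clearing problem and the parameter that governs its difficulty.

**Definition 1 (CCAWDP [20])** *There are $m$ items, one unit of each. Bid $j$ names a nonempty set $S_j$ of at most $s$ items and a price $p_j\ge0$. The* continuous combinatorial auction winner determination problem *is*
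$$\max\sum_j p_jx_j\quad\text{s.t.}\quad \sum_{j\mid i\in S_j}x_j\le1\ \text{ for each item } i,\qquad 0\le x_j\le 1 .$$

**Definition 2 (FORMULAS, MAX-WINNERS)** *Each bidder arranges her bids as the leaves of a rooted tree, her* formula, *whose internal nodes are labeled OR or XOR. A node is* active *if some bid in its subtree has $x_j>0$. An XOR node may have at most one active child. A bidder* wins *if her root is active. Under MAX-WINNERS, at most $k$ bidders may win, for a given integer $k$.*

**Definition 3 (DEPTH)** *If MAX-WINNERS is imposed, place a one-child XOR node above every formula whose root is not already an XOR node. The* depth *of the market is the largest number of XOR nodes on a root-to-leaf path.*

The markets in the first three rows of the table have depth one, and those in the fourth row have depth two. An algorithm has *ratio* $R$ if it always returns a feasible solution with at least $1/R$ of the optimal revenue. We write $[D]=\{1,\dots,D\}$ and
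$$\Lambda_h(s)=\frac{\ln s}{\ln^{(h+1)}s},\qquad \varphi(z)=z\ln z-z+1\quad(z\ge1).$$
Let $\rho:[0,\infty)\to[1,\infty)$ be the inverse of $\varphi$. Then $\rho(\ln s)\sim\Lambda_1(s)$.

## 3 Clearing Markets of Bounded Depth

In this section we round a linear program to decide which bids take part, and then scale each bid by its own most congested item.

We allow general *resources* $i$, with constraints $\sum_j b_{ij}x_j\le1$ and rational $b_{ij}\ge0$. The set $S_j$ then consists of the resources with $b_{ij}>0$. An item is a resource. So is a bidder's budget, so imposing budgets only replaces $s$ by $s+1$.

**Theorem 3.1** *For every fixed $h\ge1$, CCAWDP of depth at most $h$, with or without MAX-WINNERS, has a deterministic polytime algorithm with ratio $(1+o(1))\Lambda_h(s)$ as $s\to\infty$. For $h=1$ and every $s\ge2$, ratio $\rho(\ln s)+3$ is achievable. The bound $s$ may be part of the input.*

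PROOF. *Relaxation.* Join all formulas under a new OR root. Under MAX-WINNERS, let $\mathrm{Top}$ be the set of children of the bidders' root XOR nodes. Use nonnegative variables $x_j$ for bids and $y_v$ for nodes, including leaves. Maximize $\sum_jp_jx_j$ subject to:

- $y_{\rm root}=1$, and $y_c=y_v$ for each child $c$ of an OR node $v$;
- $\sum_{c\text{ child of }v}y_c\le y_v$ for each XOR node $v$;
- $x_j\le y_j$ for each bid $j$;
- $\sum_{j\text{ in the subtree of }v}b_{ij}x_j\le y_v$ for each node $v$ and resource $i$;
- $\sum_{c\in\mathrm{Top}}y_c\le k$, under MAX-WINNERS.

Every feasible solution of the market extends to this program: give a child of an XOR node the value 1 if it is active, and 0 otherwise. So the optimum $\mathrm{LP}$ is at least the optimal revenue. Fix an optimal $(x,y)$, and delete the nodes with $y_v=0$.

Put $z_j=x_j/y_j$. For each child $c$ of an XOR node $v$, put $q_c=y_c/y_v$, and let $\xi_c\in\{0,1\}$ be independent variables with means $q_c$. A node is *on* if all the $\xi_c$ on its path from the root, including its own, equal 1. Thus $v$ is on with probability $y_v$. Let $X_i=\sum_{j\text{ on}}b_{ij}z_j$. Accept each bid that is on to the extent
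$$x'_j=\frac{z_j}{\max\{1,\max_{i\in S_j}X_i\}},\tag{1}$$
and reject the others. This satisfies all resource constraints. The side constraints will be enforced when we fix $\xi$.

*Moments.* Let $\theta>0$, $\theta_0=\theta$ and $\theta_{d+1}=e^{\theta_d}-1\ge\theta_d$. Fix a resource $i$. Let $X^v$ be the contribution to $X_i$ of the subtree of $v$, and let $\mu_v=E[X^v\mid v\text{ on}]$. The subtree constraint says that $\mu_v\le1$.

Suppose that every path down from $v$ has at most $d$ XOR nodes, counting $v$. We claim that, for each bid $j$ in the subtree of $v$,
$$\ln E[e^{\theta X^v}\mid v\text{ on}]\le\theta_d\mu_v,\qquad 
\ln E[e^{\theta X^v}\mid j\text{ on}]\le\theta_d\mu_v+\sum_{d'<d}\theta_{d'}.\tag{2}$$
We use induction on the tree. Both bounds hold at a leaf. At an OR node the children are independent, their $\mu$-values add up to $\mu_v$, and only one contains $j$. So both bounds follow by addition.

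At an XOR node, convexity and $\mu_c\le1$ give $e^{\theta_{d-1}\mu_c}-1\le\theta_d\mu_c$. Hence
$$E[e^{\theta X^v}\mid v\text{ on}]\le\prod_c\bigl(1+q_c\theta_d\mu_c\bigr)\le e^{\theta_d\mu_v}.$$
Conditioning on $j$ changes only the factor of the child that contains $j$. By induction, the logarithm of that factor is at most $\theta_{d-1}+\sum_{d'<d-1}\theta_{d'}$. This proves (2).

Let $Z_j=\sum_{i\in S_j}e^{\theta X_i}\ge1$. By (2) at the root,
$$E[Z_j\mid j\text{ on}]\le Z^*:=s\,e^{\theta_0+\dots+\theta_h}.$$

*Estimator.* The function $f(Z)=1/(1+\theta^{-1}\ln Z)$ is convex and decreasing on $[1,\infty)$. Let $A-BZ$, with $B>0$, be its tangent at $Z^*$. For any vector $q$ of means, define
$$\Phi(q)=E\Bigl[\sum_{j\text{ on}}p_jz_j(A-BZ_j)\Bigr].$$
At the initial $q$ we have $\Phi(q)\ge f(Z^*)\,\mathrm{LP}=\mathrm{LP}/R$, where
$$R=1+\frac{\ln s+\theta_0+\dots+\theta_h}{\theta}.$$
At an integral $q$, the revenue of (1) is at least $\Phi(q)$, because the denominator in (1) is at most $1+\theta^{-1}\ln Z_j$.

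*Rounding.* The function $\Phi$ is multilinear. Let $c,c'$ be coordinates, neither an ancestor of the other. The indicator that $j$ is on is a monomial in $\xi$ containing at most one of $\xi_c,\xi_{c'}$. Moreover,
$$e^{\theta X_i}=\prod_{j}\bigl(1+(e^{\theta b_{ij}z_j}-1)\mathbf 1[j\text{ on}]\bigr)$$
has nonnegative coefficients, also after the reduction $\xi_c^2=\xi_c$. So $\partial_c\partial_{c'}\Phi\le0$. It follows that $\Phi$ is convex along the segment on which $q_c+q_{c'}$ and all other coordinates are fixed. We can *shift* to an endpoint of this segment in the unit cube without decreasing $\Phi$.

First, shift between siblings with positive values until each XOR node has at most one positive child. This is possible because sibling values sum to at most 1. Second, under MAX-WINNERS, shift between fractional coordinates of $\mathrm{Top}$ until at most one is fractional. Third, set each remaining fractional coordinate in turn to the better of 0 and 1.

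Zero coordinates are never changed, so the XOR-constraints hold at the end. Since $k$ is an integer, at most $k$ coordinates of $\mathrm{Top}$ equal 1. Thus (1) is feasible, with revenue at least $\mathrm{LP}/R$.

*Parameters.* Take $\theta=\ln^{(h)}(\ln s/\ln\ln s)$ for large $s$, and $\theta=1$ for the remaining $s$. For large $s$ we have $\theta_h\le\ln s/\ln\ln s$ and $\theta\sim\ln^{(h+1)}s$, so $R\sim\Lambda_h(s)$. For $h=1$ we may instead take $\theta=\ln\rho$ with $\rho=\rho(\ln s)$. Then $\ln s+\theta_1=\rho\ln\rho$, so $R=\rho+2$.

Each rounding step makes another coordinate integral. The value $\Phi(q)$ is computed by one bottom-up pass for each pair $j$ and $i\in S_j$. Since $b_{ij}z_j\le1$, all numbers have at most exponential magnitude. Polynomially many bits of precision therefore give ratio $R+1$. □

Taking $s=m$ gives the corresponding bounds in terms of the number of items.

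## 4 Hardness at Every Depth

In this section we show that Theorem 3.1 is optimal, including its leading constant. The first subsection derives a consistency test from LABEL-COVER. The second builds a market from $h$ such tests, and the third chooses its items.

### 4.1 Label Cover and Tests

**Definition 4 (LABEL-COVER)** *We are given a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The* value *is the largest fraction of edges that a labeling satisfies.*

We use two published results. It is $\mathcal{NP}$-hard to distinguish value 1 from value at most $\delta$:

- **(LC1)** for every fixed $\delta\le1/2$, with $|\Sigma|$ and all degrees at most $\delta^{-O(1)}$, where the exponent is absolute [2; 17] (see [18, Theorem 2.7]);
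- **(LC2)** for $\delta=(\log N)^{-\gamma}$ and every fixed $\gamma>0$, where $N$ is the instance size and $|\Sigma|\le N$ [7, Corollary 1.4].

Edge weights, which [7] permits, can be replaced by polynomially many parallel edges at an additive cost of $1/N$ in the value.

Fix an instance with maximum degree $\Delta$. Make $\lceil1/\delta\rceil\deg(u)$ copies of each $u\in U$. Call the copies *variables*, let $W$ be the set of variables, and put $k=|W|$.

A *probe at $v\in V$* is a pair $(w,e)$, where $e=(u,v)$ is an edge and $w$ is a copy of $u$. A *$D$-test* is a sequence $(w_i,e_i)_{i\in[D]}$ of probes at one vertex. Its positions $i$ are *slots*. The *color* of label $\sigma$ in slot $i$ is $\pi_{e_i}(\sigma)$, or a special symbol $\bot_i$ if that is undefined.

Given lists $L(w)\subseteq\Sigma$, a test has a *collision* if, for some slots $i\ne i'$, either $w_i=w_{i'}$, or a label of $L(w_i)$ in slot $i$ and a label of $L(w_{i'})$ in slot $i'$ have the same color.

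**Lemma 4.1** *There is a distribution on $D$-tests with the following properties.*

1. *The variable in each slot is uniform on $W$.*
2. *The support has $(D\Delta/\delta)^{O(1)}$ tests at each $v$. It can be listed in time polynomial in $D$, $1/\delta$ and the instance size.*
3. *If the value is at most $\delta$, then for any lists of size at most $\ell$, where $\ell\ge1$, a collision has probability at most $D^2\ell^2\delta$.*

PROOF. Let $\nu_v$ choose a uniform edge at $v$ and a uniform copy of its other endpoint. Pick $v$ with probability proportional to its degree. Divide $[0,1)$ into $P\le\Delta^2\lceil1/\delta\rceil$ intervals, one per probe, with lengths given by $\nu_v$. Choose $(\zeta,\eta)$ uniformly in $[0,1)^2$. Put in slot $i$ the probe whose interval contains $\zeta+i\eta \bmod 1$.

Given $v$, the probes are pairwise independent with law $\nu_v$. This gives property 1. The test is constant on each open cell of an arrangement of $O(D^2P)$ rational lines, which gives property 2.

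For property 3, label each $u$ by choosing a uniform copy and a uniform member of its list. Independently, label each $v$ by drawing $(w,e)$ from $\nu_v$ and applying $\pi_e$ to a uniform member of $L(w)$. Use an arbitrary label where this is undefined.

Consider a uniform edge $(u,v)$. The edge with the copy chosen by $u$, and the probe chosen by $v$, are independent samples of $\nu_v$ given $v$. If their projected lists meet, the edge is satisfied with probability at least $\ell^{-2}$. Hence two fixed slots share a color with probability at most $\ell^2\delta$. They share a variable with probability at most $\delta$. Summing over the $\binom D2$ pairs finishes the proof. □

From now on, all tests are taken from these supports.

### 4.2 The Market

Fix $h$ and integers $D_1,\dots,D_h$ with product $D$. Let $C$ consist of $\Sigma$ and the symbols $\bot_i$ for $i\le\max_rD_r$. For each $r\in[h]$, fix a family $\Omega_r$ of partial maps $C^r\to[D_r]$.

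*Bids.* There is a bid of price 1 for each $(\mathbf w,\boldsymbol\sigma)\in W^h\times\Sigma^h$.

*Items.* A *compound test* is a tuple $T=(T_1,\dots,T_h)$, where $T_r$ is a $D_r$-test. An *occurrence* in $T$ consists of slots $(i_1,\dots,i_h)$ and labels $\boldsymbol\sigma\in\Sigma^h$. It belongs to the bid $(\mathbf w,\boldsymbol\sigma)$, where $w_r$ is the variable in slot $i_r$ of $T_r$. Its $r$th color $c_r$ is the color of $\sigma_r$ in that slot. A tuple $\omega\in\Omega_1\times\dots\times\Omega_h$ *catches* the occurrence if
$$\omega_r(c_1,\dots,c_r)=i_r\qquad\text{for all }r\in[h].$$
There is an item for each pair $(T,\omega)$. A bid contains it if $\omega$ catches an occurrence of that bid in $T$. There is also a *private item* for each $\mathbf w\in W^h$, contained in all the bids $(\mathbf w,\cdot)$.

*Bidders.* Let $F(w_1,\sigma_1,\dots,w_h,\sigma_h)$ be the corresponding bid. For a shorter prefix $\tau$, let
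$$F(\tau)=\mathop{\rm OR}_{w\in W}\ \mathop{\rm XOR}_{\sigma\in\Sigma}\ F(\tau,w,\sigma).$$
The *limited* market has one bidder with formula $F(w,\sigma)$ for each $(w,\sigma)$, and allows $k$ winners. The *unlimited* market has one bidder with formula $\mathop{\rm XOR}_\sigma F(w,\sigma)$ for each $w$, and no winner limit. Both have depth $h$. Every solution of the unlimited market is a solution of the limited one.

**Lemma 4.2** *If the value is 1, both markets have a solution with revenue $k^h$ that accepts no bid partially.*

PROOF. Take a labeling that satisfies all edges. For each $\mathbf w$, accept the bid whose labels are given by this labeling. The formulas and private items are respected. In a compound test, all occurrences of accepted bids have the same colors, namely the labels of the $h$ vertices of $V$ involved. So a given $\omega$ catches them in at most one slot vector, and that vector determines the accepted bid. □

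Given a solution $x$, the *weight* of an occurrence is the $x$-value of its bid. Let $g_T$ be the total weight of the occurrences in $T$, divided by $D$. The private items imply $g_T\le1$.

Divide the occurrences of positive weight into *groups* according to $(i_1,\sigma_1)$, and let $N_T$ be the number of groups. Call $T$ *good* if no bid occurs twice in it and, for each $r$, the colors $(c_1,\dots,c_r)$ of a positive occurrence determine its slot $i_r$. In expectations, $T_1,\dots,T_h$ are drawn independently by Lemma 4.1.

**Lemma 4.3** *Suppose that the value is at most $\delta$, and let $\ell\ge1$. From any solution of the limited market one can delete bids of total revenue at most $k^h/\ell$ so that, in the remaining solution $x$, each $w$ has at most $\ell$ winners $(w,\cdot)$, and*
$$E[g_T]=\frac{\mathrm{revenue}(x)}{k^h},\qquad E[N_T]\le D_1,\qquad \Pr[T\text{ is not good}]\le hD^2\ell^2\delta .$$

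PROOF. At most $k/\ell$ variables $w$ have more than $\ell$ winners $(w,\cdot)$. Delete the bids of these winners. By the private items, each such $w$ accounts for revenue at most $k^{h-1}$. The two statements about expectations follow from property 1 and the winner limit.

For fixed $w_1,\dots,w_{r-1}$, let $L(w)$ be the set of labels $\sigma_r$ of positive bids whose variables begin with $w_1,\dots,w_{r-1},w$. Given these variables and $\sigma_1$, the XOR nodes determine $\sigma_2,\dots,\sigma_r$ in turn. So $|L(w)|\le\ell$.

Condition on $T_1,\dots,T_{r-1}$. Each of the $D_1\cdots D_{r-1}$ slot prefixes specifies one such system of lists, and $T_r$ has a collision for it with probability at most $D_r^2\ell^2\delta$. The total over all $r$ and all prefixes is at most $hD^2\ell^2\delta$.

Suppose that none of these collisions happens. Then no $T_r$ repeats a variable, so no bid occurs twice. Take two positive occurrences with the same $(c_1,\dots,c_r)$. By induction on $r$, they have the same $(i_1,\dots,i_{r-1})$. As there is no collision for this prefix, they have the same $i_r$. □

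### 4.3 Choosing the Items

We want few items, yet one of them should catch nearly all the weight of the heaviest groups. Hashing provides this.

**Lemma 4.4** *Given a finite set $X$ and integers $n,d\ge1$ and $K\ge2$, one can construct a family of $O((|X|+Kn)^2)(eKd)^n$ partial maps $X\to[d]$, in time polynomial in this bound, with the following property. Given at most $n$ elements of $X$, each with a target in $[d]$ and a nonnegative weight, some map in the family meets the targets of at least a $1-1/K$ fraction of the weight.*

PROOF. Take a family of $O((|X|+Kn)^2)$ functions $X\to[Kn]$ under which any two distinct elements collide with probability at most $1/(Kn)$ [5]. Compose each function with every partial map $[Kn]\to[d]$ whose domain has size at most $n$. There are at most $(eK)^nd^n$ such partial maps.

Each given element is hashed apart from all the other given elements with probability at least $1-1/K$. So some function isolates at least this fraction of the weight. One of the partial maps sends the isolated elements to their targets. □

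**Theorem 4.5** *Fix $h\ge1$ and $0<\epsilon<1$. It is $\mathcal{NP}$-hard to approximate CCAWDP of depth $h$*

1. *within $(1-\epsilon)\Lambda_h(s)$, for every sufficiently large fixed $s$;*
2. *within $(1-\epsilon)\Lambda_h(m)$, when bids may have any size.*

*Each statement holds both with and without MAX-WINNERS, even if all prices are 1. For $h=1$, it holds with MAX-WINNERS and one bid per bidder, and also with XOR bids alone. For $h=2$, it holds with MAX-WINNERS and OR-of-XORs bids.*

PROOF. We reduce LABEL-COVER to the two markets of Section 4.2, which have the stated forms. Choose a constant $K$ so large that $\kappa=(1-1/K)^{-h}$ satisfies $\kappa(1+1/K)\le1+\epsilon/4$. For a large integer $a$, set
$$a_1=a,\qquad a_{r+1}=\lceil\ln a_r\rceil,\qquad n_r=a_1\cdots a_r,\qquad t=n_h .$$
Let $D_1=Ka$, and $D_r=a_r$ for $r\ge2$, so that $D=Kt$. Obtain $\Omega_r$ from Lemma 4.4 with $X=C^r$, $n=n_r$ and $d=D_r$. Put $\ell=t^2$ and $\delta=t^{-8}$.

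*Gap.* If the value is 1, Lemma 4.2 gives revenue $k^h$. Suppose that the value is at most $\delta$. Take any solution, apply Lemma 4.3, and fix a good $T$.

Consider the $a$ heaviest groups, or all groups if there are fewer. The group and the slots $i_2,\dots,i_r$ of a positive occurrence determine its first $r$ labels, by the XOR nodes. So these groups show at most $n_r$ color prefixes of length $r$. Because $T$ is good, each prefix has a single target slot $i_r$.

Apply Lemma 4.4 for $r=1,\dots,h$ in turn, each time weighting a prefix by its occurrences that passed the earlier levels. The resulting $\omega$ catches at least $1/\kappa$ of the weight of these groups. The caught occurrences belong to distinct bids containing the item $(T,\omega)$, so they weigh at most 1.

Hence the chosen groups weigh at most $\kappa$ in total, and each other group weighs at most $\kappa/a$. Therefore
$$g_T\le\frac{\kappa(1+N_T/a)}{Kt}.$$
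By Lemma 4.3, the original revenue divided by $k^h$ is at most
$$\frac{\kappa(1+K)}{Kt}+\frac1\ell+hD^2\ell^2\delta\le\frac{1+\epsilon/4+o(1)}{t}.\tag{3}$$

*Size.* We have $\prod_r|\Omega_r|\le(|\Sigma|t)^{O(1)}e^{\Gamma(a)}$, where
$$\Gamma(a)=\sum_{r=1}^h n_r\ln(eKD_r).$$
For $r<h$, the $r$th term is $O(n_{r+1})=O(t)$. The last term is $t(\ln a_h+O(1))$. So, as $a\to\infty$,
$$\Gamma(a)\sim t\ln a_h\sim a\,\ln a\,\ln^{(2)}a\cdots\ln^{(h)}a .$$
In particular, $\Gamma(a+1)\sim\Gamma(a)$ and $\ln^{(h)}\Gamma(a)\sim\ln a_h$. For a large number $Y$, the largest $a$ with $\Gamma(a)\le Y$ thus gives
$$t\sim Y/\ln^{(h)}Y.\tag{4}$$

For statement 1, take $Y=(1-\epsilon/4)\ln s$ and use (LC1). The alphabet size and the degrees are $t^{O(1)}$, so each bid occurs in $t^{O(1)}$ compound tests. It therefore has at most $t^{O(1)}e^Y\le s$ items when $s$ is large. By (3) and (4), the gap is at least
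$$\left(\frac{1-\epsilon/4}{1+\epsilon/4}-o(1)\right)\Lambda_h(s)>(1-\epsilon)\Lambda_h(s).$$

For statement 2, use (LC2) with $\gamma=9$. If $t=O(\log N)$ and $N$ is large, then $(\log N)^{-9}\le\delta$. There are then at most $N^{\beta}e^{\Gamma(a)}$ items, where $\beta$ depends only on $h$. Put $m=N^{\lceil4\beta/\epsilon\rceil}$ and $Y=(1-\epsilon/4)\ln m$. Then indeed $t=O(\log N)$, and there are at most $m$ items. Add items without bids to reach exactly $m$. The construction takes polynomial time, and the same calculation gives a gap above $(1-\epsilon)\Lambda_h(m)$. □

Theorems 3.1 and 4.5 establish every row of the table in Section 1.

## 5 Depth One: The Threshold up to an Additive Constant

In this section we return to a winner limit alone and to XOR bids alone. A random family of maps in place of Lemma 4.4 gives a sharper bound.

Let $\ell\ge2$ be an integer and let $D=\ell^3$. A *profile* gives each color $c\in C$ a slot $i(c)\in[D]$ and a weight $y(c)\in\{0,\ell^{-2},2\ell^{-2},\dots,1\}$. We require total weight at most $D$, and at most $\ell D$ positive weights. Write $gD$ for the total weight and $\alpha D$ for the number of positive weights. The *load* of a map $\omega:C\to[D]$ is the weight of the colors with $\omega(c)=i(c)$. For $Y>0$, define $G(\alpha)=1/\rho(Y/\alpha)$ and $G(0)=0$.

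**Lemma 5.1** *The function $G$ is increasing and concave. There is a family $\Omega$ of $O(|C|\ell^{10}e^Y)$ maps $C\to[D]$ such that every profile with load at most 1 on all of $\Omega$ satisfies $g\le1/\ell+G(\alpha)$.*

PROOF. The inverse of $G$ is $g\mapsto Y/\varphi(1/g)=Yg/(g-1-\ln g)$ on $(0,1)$. Its derivative is $Yz/\psi(z)^2$, where $z=-\ln g$ and $\psi(z)=e^{-z}-1+z$. Both $\psi(z)$ and $\psi(z)/z$ increase with $z$. So the derivative is positive and increases with $g$, which proves the first claim.

Fix a profile with $g>1/\ell+G(\alpha)$. Then $\alpha\varphi(1/g)<Y$, and $n=\alpha D$ satisfies $\ell^2\le gD\le n\le\ell^4$. Let $r=\lfloor\alpha/g\rfloor+1$. Since $\alpha/g=n/(gD)\le n/\ell^2$, we have
$$\alpha<r\le2n/\ell^2\le n/2,\qquad r/\alpha\le2\ell .$$

A uniformly random $\omega$ matches each of the $n$ positive colors independently, with probability $1/D=\alpha/n$. We use the standard bound $\binom nr(r/n)^r(1-r/n)^{n-r}\ge1/(n+1)$. It shows that exactly $r$ of these colors are matched with probability at least $e^{-H}/(n+1)$, where
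$$H=r\ln\frac r\alpha+(n-r)\ln\frac{n-r}{n-\alpha}
\le\alpha\varphi(r/\alpha)+\frac{(r-\alpha)^2}{n-\alpha}
\le Y+\ln(2\ell)+8 .$$
The first inequality uses $\ln z\le z-1$. The second uses $\varphi'=\ln$ and $0<r-\alpha/g\le1$ for the first term, and $n-\alpha\ge n/2$ and $n\le\ell^4$ for the other.

Given that exactly $r$ colors are matched, they form a uniform $r$-subset. As in Katona's cycle method [12], generate it as a random arc in a random cyclic order. In every order, the $n$ arcs have mean weight $rg/\alpha>1$, so at least one arc has weight above 1. Thus the load of $\omega$ exceeds 1 with probability at least
$$\frac{e^{-Y-8}}{2\ell\, n(n+1)}\ge\frac{e^{-Y-8}}{4\ell^{9}} .$$
There are at most $(D(\ell^2+1))^{|C|}\le\ell^{6|C|}$ profiles. By a union bound, some choice of $O(|C|\ell^{10}e^Y)$ maps overloads every profile that violates the claimed inequality. □

**Theorem 5.2** *There is an absolute constant $\beta$ such that, for every sufficiently large fixed $s$, it is $\mathcal{NP}$-hard to approximate CCAWDP within $\rho(\ln s)-\beta$. This holds with MAX-WINNERS and one bid per bidder, and also with XOR bids alone, even if all prices are 1.*

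PROOF. Let $\ell=\lceil(\ln s)^2\rceil$, and use (LC1) with $\delta=\ell^{-9}$. Build the markets of Section 4.2 with $h=1$, $D_1=D=\ell^3$ and the family of Lemma 5.1. Every bid has at most $\ell^{\gamma}e^Y$ items, for an absolute constant $\gamma$. Choose $Y=\ln s-\gamma\ln\ell$, which is positive for large $s$. Since $s$ is fixed, the family is a constant-size object.

Value 1 gives revenue $k$ by Lemma 4.2. Suppose that the value is at most $\delta$. Take any solution and apply Lemma 4.3.

In a good test, round the weight of each occurrence down to a multiple of $\ell^{-2}$. A slot has at most $\ell$ positive occurrences, so $g_T$ falls by at most $1/\ell$. Now add up the weights of each color. The positive occurrences of one color lie in one slot, so this sum is at most 1 by the private item. We obtain a profile with $\alpha\le N_T/D$. All its loads on $\Omega$ are at most 1, by the items $(T,\omega)$. Hence $g_T\le2/\ell+G(N_T/D)$.

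By Lemma 4.3 and Jensen's inequality, the original revenue divided by $k$ is at most
$$\frac3\ell+D^2\ell^2\delta+G(1)=\frac1{\rho(Y)}+\frac4\ell .$$
The gap is therefore at least $\rho(Y)-4\rho(Y)^2/\ell=\rho(Y)-o(1)$. Finally, $\rho'=1/\ln\rho$, so
$$\rho(\ln s)-\rho(Y)\le\frac{\gamma\ln\ell}{\ln\rho(Y)}=2\gamma+o(1).$$
Thus $\beta=2\gamma+1$ suffices. □

## 6 Conclusions and Future Research

We strengthened the $\mathcal{NP}$-completeness theorems of Sandholm and Suri to matching approximation bounds, for continuous auctions with free disposal and OR/XOR formulas of fixed depth $h$. Unless $\mathcal P=\mathcal{NP}$, the best ratio is $(1+o(1))\ln s/\ln^{(h+1)}s$, and likewise in terms of $m$. At depth one and for large $s$, it lies between $\rho(\ln s)-O(1)$ and $\rho(\ln s)+3$. A winner limit and OR-of-XORs bids have the same threshold separately, while together they have a strictly larger order of growth.

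Future research includes the exact thresholds for small bids, beginning with $s=2$, and the lower-order terms for $h\ge2$. Our lower bounds also leave open the threshold for formulas whose depth grows with the input.
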